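# A Short Deterministic Proof for Bounded Multicovering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem $ILP(k,b)$ asks for a vector $x\in\{0,1\}^n$ with the fewest ones that satisfies $Ax\ge\boldsymbol b$. Here $A$ is a 0–1 matrix with $m$ rows, each containing at most $k$ ones, and $b$ is the least entry of the integer vector $\boldsymbol b$. Put $d=k-b+1$. For $4\le b\le k-2$ we give a deterministic polynomial-time algorithm whose output costs at most $\max\{d-1,\ d(1-m^{-1/d})\}$ times the fractional optimum.

This implies the main theorem of Peleg, Schechtman, and Wool, whose algorithm is randomized and whose bound has $(c/m)^{1/d}$, for a very small $c>0$, in place of $m^{-1/d}$. The proof uses no probability. It consists of two counting estimates, the inequality of arithmetic and geometric means, and the fact that an affine function on an interval is smallest at an endpoint.

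**Key Words.** Set multicover, Linear programming relaxation, Deterministic rounding, Approximation algorithms.

## 1. Introduction

**1.1. *The Problem.*** An instance of $ILP(k,b)$ consists of $m\ge1$ sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, each of size at most $k\le n$, and positive integer demands $b_1,\dots,b_m$ with minimum $b$. The task is

$$
ILP(k,b):\qquad \text{minimize }\sum_{j=1}^n x_j\quad\text{subject to}\quad \sum_{j\in S_i}x_j\ge b_i\ \ (1\le i\le m),\qquad x\in\{0,1\}^n .
$$

For $b_i\equiv1$ this is Set Cover with every element in at most $k$ sets. Larger demands describe covers that must survive the loss of some of their members. Throughout, $d=k-b+1$.

**1.2. *Related Work.*** The ratio $d$ can be achieved deterministically; see [HH] and the discussion in [PSW]. Peleg, Schechtman, and Wool [PSW, Theorem 5.1] went below $d$ under the hypothesis $4\le b\le\min_i|S_i|-2$. Their randomized polynomial-time algorithm has ratio at most

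$$
\begin{cases}
k-b, & m\le (q/2)\,d^d,\\[2pt]
d\left(1-\left(\dfrac{q}{2m}\right)^{1/d}\right), & m>(q/2)\,d^d,
\end{cases}
\tag{1}
$$

with respect to the fractional optimum. The constant $q\in(0,1]$ comes from their lower bound on the probability that a sum of independent Bernoulli variables does not exceed its mean. They estimate $q\ge2^{-2^{50}}$, and they leave derandomization open.

Their algorithm applies the randomized rounding of [RT] to a scaled fractional solution, and waits for an outcome that is both feasible and cheap. The Bernoulli bound supplies the probability of being cheap. It is the longest part of their proof, and rests on the Berry–Esseen theorem and a case analysis. That part can be shortened by substituting the median theorem of Jogdeo and Samuels [JS] or Feige's inequality [F], which now has a short proof [MS]. The resulting argument still needs a nontrivial tail inequality and the rest of the analysis in [PSW], and the algorithm remains randomized.

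Another established approach is to accept an infeasible rounding and then repair it. Srinivasan [Sr] used it for covering programs, and Saket and Sviridenko [SS] for Set Cover with bounded frequency. Chekuri and Quanrud [CQ] derandomized such algorithms by conditional expectations. For multicovering, repair appears in [EMS] and in the papers of Gorgi, El Ouali, Srivastav, and Hachimi [GESH1], [GESH2], which are the closest to ours after [PSW]. They too arrange that each violated inequality needs just one more variable. They then apply the Chernoff and Cantelli inequalities, and obtain ratios of a different form that depend on the column sums of the matrix.

**1.3. *New Results.*** For $4\le b\le k-2$ we obtain (1) deterministically, with $q/2$ replaced by $1$, by a short self-contained argument.

The main point is that *a single inequality of the instance pays for all the repairs*. Multiply a fractional solution by $\delta\ge k-b$ and truncate its entries at $1$. The entries in any one set $S_i$ sum to at least $\delta b$ before truncation and to at most $k$ after it. Truncation therefore saves at least $\delta b-k\ge2$. For a suitable $\delta$, the total charge for repairs is at most $2$. No tail bound or union bound is then needed.

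Several ingredients are borrowed. The form of the scaling factor, the use of the arithmetic and geometric means, and the idea that truncation saves an additive constant come from [PSW]. Lemma 3.2 is a version of a fact used in [PSW] and [GESH1]. The rounding loop is the method of conditional expectations (see [R], [CQ]) written without probabilities. Our contribution is to set the saving against the repairs, and to derive each of the two counting estimates in a few lines.

## 2. Preliminaries

We assume that the instance is feasible, that is, $b_i\le|S_i|$ for all $i$. An integral solution is identified with the set of variables equal to $1$, and its *cost* is the size of that set.

Let $x^*$ be an optimal solution of the relaxation in which $x\in[0,1]^n$, and let $C^*=\sum_jx^*_j$. Thus $C^*$ is at most the integral optimum. A rational $x^*$ can be computed in polynomial time [K]. This is the only outside result that the proof uses.

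## 3. The Deterministic Algorithm

**3.1. *The Main Result***

THEOREM 3.1. *Let $4\le b\le k-2$ and $d=k-b+1$. A deterministic polynomial-time algorithm finds, for every feasible instance of $ILP(k,b)$ with $m$ inequalities, a solution of cost at most $\rho\,C^*$, where*

$$
\rho=\max\{d-1,\ d(1-m^{-1/d})\}=
\begin{cases}
k-b, & m\le d^d,\\
d(1-m^{-1/d}), & m>d^d.
\end{cases}
$$

REMARK. The bound (1) equals $\max\{d-1,\ d(1-(q/2m)^{1/d})\}$, which is at least $\rho$ because $q\le1$. Also $\min_i|S_i|\le k$. Hence Theorem 3.1 contains Theorem 5.1 of [PSW], whatever the value of $q$.

For the proof, note that $d\ge3$, and fix a number $\delta$ such that

$$
d-1\le\delta\le\rho\qquad\text{and}\qquad m\left(1-\frac{\delta}{d}\right)^d\le2. \tag{2}
$$

The choice $\delta=\rho$ satisfies (2). A rational choice is given at the end of Section 3.4. Define

$$
z_j=\min\{1,\delta x_j^*\},\qquad F=\{j\mid z_j=1\},\qquad T_i=S_i\setminus F .
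$$

All the variables of $F$ will belong to the solution. Call inequality $i$ *open* if $F$ alone does not satisfy it, that is, if $|S_i\cap F|<b_i$.

**3.2. *Satisfying the Constraints.*** An open inequality lacks only one variable, and there are exactly $d$ candidates for it.

LEMMA 3.2. *If inequality $i$ is open, then $|S_i\cap F|=b_i-1$, $\ |T_i|=d$, and $\sum_{j\in T_i}z_j\ge\delta$.*

PROOF. Let $r=b_i-|S_i\cap F|\ge1$. Since $x^*$ is feasible and its entries are at most $1$, we have $\sum_{j\in T_i}x_j^*\ge r$. In particular $T_i$ is nonempty. Also $|T_i|\le k-(b_i-r)\le d-1+r$. For $j\in T_i$ we have $z_j=\delta x_j^*<1$, so

$$
(d-1)r\ \le\ \delta r\ \le\ \sum_{j\in T_i}z_j\ <\ |T_i|\ \le\ d-1+r. \tag{3}
$$

Comparing the two ends gives $(d-2)(r-1)<1$. As $d\ge3$, this forces $r=1$. Now (3) reads $d-1\le\delta\le\sum_{j\in T_i}z_j<|T_i|\le d$, which gives the other two claims. □

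**3.3. *Bounding the Cost.*** For $y\in[0,1]^n$ put

$$
\Phi(y)=\sum_{j=1}^n y_j+\sum_{i\text{ open}}\ \prod_{j\in T_i}(1-y_j).
$$

At a 0–1 vector, $\Phi$ counts the chosen variables, plus the open inequalities $i$ for which no variable of $T_i$ is chosen.

LEMMA 3.3. $\Phi(z)\le\delta C^*$.

PROOF. Every difference $\delta x_j^*-z_j$ is nonnegative. Keeping only those with $j\in S_1$, and using $\delta\ge k-b\ge2$ and $b\ge4$, we get

$$
\delta C^*-\sum_{j=1}^n z_j\ \ge\ \sum_{j\in S_1}(\delta x_j^*-z_j)\ \ge\ \delta b-k\ \ge\ (k-b-1)(b-1)-1\ \ge\ 2 .
$$

For an open $i$, Lemma 3.2 shows that the factors $1-z_j$, $j\in T_i$, are $d$ nonnegative numbers with sum at most $d-\delta$. By the inequality of arithmetic and geometric means and (2),

$$
\sum_{i\text{ open}}\ \prod_{j\in T_i}(1-z_j)\ \le\ m\left(1-\frac\delta d\right)^d\ \le\ 2 .
$$

The two estimates together give the lemma. □

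**3.4. *The Algorithm.*** The procedure is shown in Figure 1.

> 1. Compute $x^*$, $\delta$, $z$, and $F$. Set $y\leftarrow z$.
> 2. *Round:* for each $j\notin F$ in turn, reset $y_j$ to whichever of $0$ and $1$ gives the smaller value of $\Phi(y)$, breaking ties arbitrarily. Then let $Y=\{j\mid y_j=1\}$.
> 3. *Repair:* for each open $i$ with $T_i\cap Y=\varnothing$, pick one variable of $T_i$. Output $Y$ together with the variables picked.

**Fig. 1.** Algorithm DET.

PROOF OF THEOREM 3.1. The output contains $F$ and meets $T_i$ for every open $i$. By Lemma 3.2 it is feasible.

The function $\Phi$ is affine in each coordinate separately, so no move in Step 2 increases it. At the end of that step $y$ is a 0–1 vector, and the cost of the output is at most

$$
|Y|+\bigl|\{i\text{ open}\mid T_i\cap Y=\varnothing\}\bigr|\ =\ \Phi(y)\ \le\ \Phi(z)\ \le\ \delta C^*\ \le\ \rho\,C^* .
$$

It remains to choose $\delta$ so that the arithmetic is exact. Let $\delta$ be $\rho$ rounded down to a multiple of $1/(2m)$. It can be found by testing the multiples $s$ in $[d-1,d]$, since such an $s$ is at most $\rho$ exactly when $s=d-1$ or $m(1-s/d)^d\ge1$. Then $d-1\le\delta\le\rho$ and

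$$
0\le1-\frac\delta d\le m^{-1/d}+\frac1{2md}\le m^{-1/d}\left(1+\frac1{2d}\right).
$$

Hence $m(1-\delta/d)^d\le e^{1/2}<2$, and (2) holds. Besides solving the relaxation, the algorithm evaluates $\Phi$ at most $2n$ times, at vectors whose $j$th entry is $0$, $1$, or the rational number $z_j$. Its running time is therefore polynomial. □

**3.5. *Final Remarks.*** 1. Algorithm DET provides the deterministic guarantee asked for in Section 5.6 of [PSW]. The obstacle named there is the derandomization of the Bernoulli bound. The repair step makes that bound unnecessary, and we neither use nor reprove it.

2. For fixed $k$ and $b$, the exponent $1/d$ cannot be improved in a comparison with $C^*$. The instances of [PSW, Section 3.2] have $m=\binom td$ inequalities, integral optimum $t-d+b$, and $C^*=b-1+t/d$. Since $t\ge m^{1/d}$, the ratio of the two optima is

$$
d\left(1-\frac{b(d-1)}{t+d(b-1)}\right)\ \ge\ d\left(1-b(d-1)\,m^{-1/d}\right).
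$$

## References

[CQ] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proc. 30th ACM–SIAM Symp. on Discrete Algorithms*, 2019. arXiv:1807.11538.

[EMS] M. El Ouali, P. Munstermann, and A. Srivastav. Randomized approximation for the set multicover problem in hypergraphs. *Algorithmica*, 74(2):574–588, 2016.

[F] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 35(4):964–984, 2006.

[GESH1] A. Gorgi, M. El Ouali, A. Srivastav, and M. Hachimi. Approximation algorithm for the multicovering problem. arXiv:2003.06936, 2020.

[GESH2] A. Gorgi, M. El Ouali, A. Srivastav, and M. Hachimi. Repeated randomized algorithm for the multicovering problem. arXiv:2101.09080, 2021.

[HH] N. G. Hall and D. S. Hochbaum. A fast approximation algorithm for the multicovering problem. *Discrete Appl. Math.*, 15:35–40, 1986.

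[JS] K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 39:1191–1195, 1968.

[K] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Math. Dokl.*, 20(1):191–194, 1979.

[MS] A. Milojević and B. Sudakov. Perfect matchings in hypergraphs and Feige's inequality. arXiv:2610.10380, 2026.

[PSW] D. Peleg, G. Schechtman, and A. Wool. Randomized approximation of bounded multicovering problems. *Algorithmica*, 18:44–66, 1997.

[R] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.*, 37:130–143, 1988.

[RT] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[Sr] A. Srinivasan. New approaches to covering and packing problems. In *Proc. 12th ACM–SIAM Symp. on Discrete Algorithms*, 2001.

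[SS] R. Saket and M. Sviridenko. New and improved bounds for the minimum set cover problem. In *Proc. APPROX–RANDOM*, 2012.
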